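\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\SM}{\mathcal{S}}
\newcommand{\SOLN}{\mathcal{SOLN}}
\newcommand{\head}{\mathit{head}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\ngt}{\mathit{neg}}
\newcommand{\agg}{\mathit{agg}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\unf}{\mathit{unfolding}}
\newcommand{\tr}{\mathit{tr}}

\title{An Induction-Free Proof of the Fixpoint Characterization\\
of Aggregates in Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

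\begin{abstract}
Son and Pontelli proved that the fixpoint answer sets of a normal logic
program with arbitrary aggregates in its rule bodies are exactly its answer
sets under the unfolding semantics. We give a proof of this theorem in two
short paragraphs, by showing that their fixpoint operator \emph{is} the
immediate consequence operator of the reduct of the unfolded program. The
proof needs no induction, no continuity, and no separate monotonicity
argument. It uses one property of aggregate solutions, closure under
extension, and the theorem fails whenever the solutions are replaced by a
family without this property. We also give direct proofs of the known
agreement with the translation of Pelov, Denecker, and Bruynooghe, and with
their two-valued stable models for ultimate approximating aggregates.
\end{abstract}

\section{Introduction}

Recursion through aggregates has been given a meaning in answer set
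programming both by translation and by fixpoint constructions. The first
approach \emph{unfolds} each aggregate into ordinary rule bodies
\cite{PDB03,SPE06} and applies the definition of Gelfond and Lifschitz
\cite{GL88} to the result. The second keeps the aggregates and tests a
candidate answer set with a consequence operator \cite{PDB04,PDB07,SP07}.
The main theorem of Son and Pontelli \cite[Section~4.1]{SP07} says that their
operator $K^P_M$ accepts the same answer sets as unfolding does. A small
program shows why.

\begin{example}
Take the constants $-1,1,2$, the candidate $M=\{p(1),p(2)\}$, and the
program $P$:
\[
p(1)\leftarrow \qquad\qquad
p(2)\leftarrow \textsc{Sum}(\{X\mid p(X)\})\ge 1 .
\]
Unfolding lists the subsets of $M$ that guarantee the aggregate when $p(-1)$
is false:
\[
p(1)\leftarrow \qquad p(2)\leftarrow p(1)\qquad p(2)\leftarrow p(2)\qquad
p(2)\leftarrow p(1),p(2).
\]
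Given a set $I$ of atoms, these rules derive $p(2)$ if \emph{some} subset of
$I\cap M$ gives such a guarantee. The operator $K^P_M$ derives $p(2)$ if
$I\cap M$ \emph{itself} does. A guarantee survives the addition of
information, so the two tests agree on every $I$. Here both succeed exactly
when $I\cap M\neq\emptyset$.\hfill$\Box$
\end{example}

This reasoning, written for a general rule, is a complete proof of the
theorem. The proof in \cite{SP07} instead shows that $K^P_M$ is monotone and
continuous, expresses two least fixpoints as limits, and compares the
approximating sequences by induction. None of this is needed once the two
operators are seen to be the same function (Theorem~\ref{main}). The same
identity replaces a second induction in \cite{SP07}, which concerns the
translation of \cite{PDB03}. Together with a direct treatment of the
three-valued operator of \cite{PDB04}, for ultimate approximating aggregates,
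it gives all the equivalences of semantics established in \cite{SP07}
(Theorem~\ref{all}).

These equivalences are known, and so is the closure property on which we rely
\cite[Observation~3.1]{SPE06}. Our contribution is the shorter proof.
Section~\ref{compare} compares it with \cite{SP07} and with later treatments
\cite{SPT07,SYY09,VBD22}.

\section{Preliminary Definitions}

This section fixes the language and the two semantics, all taken from
\cite{SP07}.

\subsection{Programs with Aggregates}

A program stands for its ground instance. Its Herbrand base $\BB$ is finite,
and an \emph{interpretation} is a subset of $\BB$. A rule $r$ has a head
$\head(r)\in\BB$ and a body, made of a set $\pos(r)\subseteq\BB$ of positive
atoms, a set $\ngt(r)\subseteq\BB$ of atoms under negation as failure, and a
set $\agg(r)$ of \emph{aggregate atoms}.

An aggregate atom $c$, such as $\textsc{Sum}(\{X\mid p(X)\})\ge 1$, is true
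or false in each interpretation $J$; we write $J\models c$ when it is true.
Its value depends only on $J\cap\HH(c)$, where $\HH(c)$ is the set of ground
atoms of the predicate being aggregated. The exact syntax of $c$ plays no
role until Section~\ref{approx}. The body of $r$ is true in $J$ if
$\pos(r)\subseteq J$, $\ngt(r)\cap J=\emptyset$, and $J\models c$ for all
$c\in\agg(r)$. A \emph{model} of a program is an interpretation that contains
the head of each rule whose body it makes true.

For a program $Q$ without aggregates, the \emph{reduct} $Q^M$ consists of the
rules $\head(r)\leftarrow\pos(r)$ with $r\in Q$ and
$\ngt(r)\cap M=\emptyset$. Its immediate consequence operator is
\[
T_{Q^M}(I)=\{\head(r)\mid r\in Q^M,\ \pos(r)\subseteq I\}.
\]
We use the Knaster--Tarski theorem \cite{Tarski55}: a monotone operator $F$
on $2^{\BB}$ has a least fixpoint $\lfp(F)$, which is also the least $I$ with
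$F(I)\subseteq I$. Thus $\lfp(T_{Q^M})$ is the least model of $Q^M$, and $M$
is an \emph{answer set} of $Q$ \cite{GL88} iff $M=\lfp(T_{Q^M})$.

\subsection{Aggregate Solutions and the Two Semantics}

\begin{definition}[Solution]
An interpretation $J$ \emph{matches} a pair $S=\langle S.p,S.n\rangle$ of
disjoint subsets of $\HH(c)$ if $S.p\subseteq J$ and $S.n\cap J=\emptyset$.
The pair is a \emph{solution} of $c$ if $c$ is true in all interpretations
that match it. We write $\SOLN(c)$ for the set of solutions and $\SM(c,M)$
for the set of those that $M$ matches.
\end{definition}

\begin{definition}[Unfolding]\label{unfdef}
For each $r\in P$ with $\ngt(r)\cap M=\emptyset$, and each way of choosing
one $S_c\in\SM(c,M)$ for every $c\in\agg(r)$, the program $\unf(P,M)$ has an
aggregate-free rule with head $\head(r)$, negative body $\ngt(r)$, and
positive body
\begin{equation}\label{body}
\pos(r)\cup\bigcup_{c\in\agg(r)}S_c.p .
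\end{equation}
It has no other rules. In particular, $r$ contributes nothing if some
$\SM(c,M)$ is empty.
\end{definition}

\begin{definition}[Fixpoint Answer Set]\label{fixdef}
For interpretations $I$ and $M$, let
\[
\pi_c(I,M)=\langle\, I\cap M\cap\HH(c),\ \HH(c)\setminus M\,\rangle .
\]
We write $(I,M)\models c$ (\emph{conditional satisfaction}) if
$\pi_c(I,M)\in\SOLN(c)$. A rule $r$ \emph{fires} at $(I,M)$ if
$\ngt(r)\cap M=\emptyset$, $\pos(r)\subseteq I$, and $(I,M)\models c$ for all
$c\in\agg(r)$. Put
\[
K^P_M(I)=\{\head(r)\mid r\in P \text{ fires at }(I,M)\}.
\]
We call $M$ a \emph{fixpoint answer set} of $P$ if it is the least fixpoint
of $K^P_M$.
\end{definition}

\section{Equivalence of the Two Semantics by Equality of Operators}
\label{proof}

The unfolded program looks for a solution that it can use, while $K^P_M$
tests a single pair. That pair is the greatest of the candidates, so one test
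is enough.

\begin{lemma}\label{greatest}
For every aggregate atom $c$ and all interpretations $I$ and $M$,
\[
(I,M)\models c\quad\Longleftrightarrow\quad
S.p\subseteq I\ \text{ for some } S\in\SM(c,M).
\]
\end{lemma}

\begin{proof}
From left to right, take $S=\pi_c(I,M)$. Conversely, any $S$ as on the right
has $S.p\subseteq I\cap M\cap\HH(c)$ and $S.n\subseteq\HH(c)\setminus M$. So
an interpretation that matches $\pi_c(I,M)$ also matches $S$, and therefore
satisfies $c$.
\end{proof}

\begin{theorem}\label{main}
Let $P$ be a program with aggregates, $M$ an interpretation, and
$R=\unf(P,M)$. Then $K^P_M=T_{R^M}$. In particular, $M$ is a fixpoint answer
set of $P$ iff it is an answer set of $\unf(P,M)$.
\end{theorem}

\begin{proof}
Fix $I$. A rule $r\in P$ with $\ngt(r)\cap M\neq\emptyset$ contributes to
neither operator. Any other rule contributes its head to $T_{R^M}(I)$ iff the
set \eqref{body} is contained in $I$ for some choice of the solutions $S_c$.
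These are chosen independently, so this means that $\pos(r)\subseteq I$ and
that each $c\in\agg(r)$ has some $S_c\in\SM(c,M)$ with $S_c.p\subseteq I$. By
Lemma~\ref{greatest}, this holds iff $r$ fires at $(I,M)$. The operators are
therefore equal, and so are their least fixpoints.
\end{proof}

This completes the proof of the main theorem. The statements that precede it
in \cite{SP07} now follow from it. As $K^P_M$ is the operator $T_{R^M}$ of a
definite program, it is monotone and continuous, and its iterates are those
of $T_{R^M}$.

\section{Related Work and Discussion}

We next prove the connections with the semantics of Pelov et al.\ and of
Faber et al., and then compare the argument with earlier ones.
Section~\ref{proof} does not depend on anything below.

\subsection{The Translation and the Stable Models of Pelov et al.}
\label{approx}

We state the two constructions in the form used in
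\cite[Section~4.3 and Appendix~A]{SP07}.

The translation $\tr(P)$ of \cite{PDB03} does not depend on a candidate
answer set. For each $r\in P$ and each way of choosing one $S_c\in\SOLN(c)$
for every $c\in\agg(r)$, it has a rule with head $\head(r)$, positive body
\eqref{body}, and negative body $\ngt(r)\cup\bigcup_c S_c.n$.\footnote{In the
original notation, a solution $S$ is written as the pair
$(S.p,\ \HH(c)\setminus S.n)$.}

The operator of \cite{PDB04} refers to the syntax of aggregates. An aggregate
atom $c$ has the form $f(s)\ \mathrm{op}\ v$, where $f$ is an aggregate
function, $\mathrm{op}$ is a comparison, $v$ is a number, and $s$ is a set
$\{X\mid A\}$ or a multiset $\{\!\!\{X\mid\exists\bar Z.\,A\}\!\!\}$. Here
$A$ is an atom whose variables are exactly $X$ and, in the second case,
$\bar Z$. For a constant $d$, let $A_d$ be the set of ground instances of $A$
with $X=d$. The sets $A_d$ are pairwise disjoint subsets of $\HH(c)$, and
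they are singletons when $s$ is a set. The value $s^J$ contains $d$ with
multiplicity $|J\cap A_d|$, and $J\models c$ iff $f(s^J)\ \mathrm{op}\ v$.

For $I\subseteq M$, the \emph{ultimate approximating aggregate} makes $c$
true at $(I,M)$ iff
\begin{equation}\label{ult}
f(W)\ \mathrm{op}\ v\quad\text{for every (multi)set $W$ with }
s^I\subseteq W\subseteq s^M ,
\end{equation}
where inclusion compares multiplicities. The first component $\Phi^1_P(I,M)$
of the three-valued operator $\Phi^{aggr}_P$ consists of the heads of the
rules $r\in P$ such that $\ngt(r)\cap M=\emptyset$, $\pos(r)\subseteq I$, and
\eqref{ult} holds for each $c\in\agg(r)$. Finally, $M$ is a \emph{two-valued
stable model} of $P$ if it is the least fixpoint of $\Phi^1_P(\cdot,M)$ among
the subsets of $M$ (see \cite[Section~2]{PDB07}).\footnote{The theorem in
\cite[Section~4.3]{SP07} says ``fixpoint'' of $\Phi^{aggr}_P$, and the text
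around it shows that this stable notion is meant. Ordinary fixpoints would
include $\{p\}$ for the program $p\leftarrow p$.}

\begin{theorem}\label{all}
Let $P$ be a program with aggregates, and let $\Phi^{aggr}_P$ use ultimate
approximating aggregates. For all interpretations $I\subseteq M$,
\[
T_{\tr(P)^M}(I)=K^P_M(I)=\Phi^1_P(I,M).
\]
Consequently, the fixpoint answer sets of $P$, the answer sets of $\tr(P)$,
and the two-valued stable models of $P$ are the same.
\end{theorem}

\begin{proof}
Let $R=\unf(P,M)$. The reduct $\tr(P)^M$ is built in the same way as $R^M$,
except that $S_c.p\subseteq M$ is not required. Each additional rule thus has
a body atom outside $M$, and does not apply to $I$. The first equality now
follows from Theorem~\ref{main}.

For the second, we show that the values $s^J$, for $J$ matching $\pi_c(I,M)$,
are exactly the (multi)sets $W$ in \eqref{ult}; then \eqref{ult} is
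equivalent to $(I,M)\models c$. A matching $J$ has
$I\cap A_d\subseteq J\cap A_d\subseteq M\cap A_d$ for all $d$, so
$s^I\subseteq s^J\subseteq s^M$. Conversely, given $W$, choose for each $d$ a
set $J_d$ between $I\cap A_d$ and $M\cap A_d$ whose size is the multiplicity
of $d$ in $W$. Then $J=I\cup\bigcup_d J_d$ lies between $I$ and $M$, so it
matches $\pi_c(I,M)$. Since the $A_d$ are disjoint, $s^J=W$.

A monotone operator on $2^{\BB}$ has least fixpoint $M$ iff $M$ is its only
fixpoint contained in $M$. So each of the three semantics accepts $M$ iff $M$
is the only subset of $M$ fixed by the corresponding operator. On those
subsets the three operators agree.
\end{proof}

The second equality is the claim of \cite[Appendix~A]{SP07}, where its proof
is credited to an anonymous reviewer. Our second paragraph follows that idea
and supplies the construction of $J$, which is omitted there.

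\subsection{The Minimal Models of Faber et al.}

Let $\Gamma(M,P)$ be the set of rules of $P$ whose bodies are true in $M$.
Following \cite{FLP04}, $M$ is an \emph{FLP-answer set} of $P$ if it is a
minimal model of $\Gamma(M,P)$. The next result is obtained in \cite{SP07} by
citation. We include the usual direct argument; compare
\cite[Lemma~2.1]{PDB07} and \cite[Section~5.2]{VBD22}.

\begin{corollary}
Every fixpoint answer set $M$ of $P$ is an FLP-answer set of $P$.
\end{corollary}

\begin{proof}
An interpretation that matches $\pi_c(M,M)$ agrees with $M$ on $\HH(c)$.
Hence each rule of $\Gamma(M,P)$ fires at $(M,M)$ and has its head in
$K^P_M(M)=M$. So $M$ is a model of $\Gamma(M,P)$.

Let $N\subseteq M$ be a model of $\Gamma(M,P)$, and let $r$ fire at $(N,M)$.
Both $N$ and $M$ match every $\pi_c(N,M)$, so the body of $r$ is true in
both. Therefore $r\in\Gamma(M,P)$ and $\head(r)\in N$. Thus
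$K^P_M(N)\subseteq N$. Since $K^P_M$ is monotone by Theorem~\ref{main}, we
get $M=\lfp(K^P_M)\subseteq N$.
\end{proof}

\subsection{Comparison with Earlier Proofs}\label{compare}

The closest work is \cite{SP07} itself. Its proof of the main theorem rests
on four lemmas: conditional satisfaction is monotone in $I$; $K^P_M$ is
monotone and continuous; the negative part of a solution in $\SM(c,M)$ can be
enlarged to $\HH(c)\setminus M$; and the finite iterates of the two operators
agree. The last lemma is an induction containing four inclusion arguments.
Our Lemma~\ref{greatest} merges the first and third lemmas, and our
rule-by-rule comparison is the one that underlies the induction step. The
simplification comes from noticing that this comparison does not require $I$
to be an iterate. The second and fourth lemmas then drop out of the proof.
Likewise, the first paragraph of the proof of Theorem~\ref{all} replaces the
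induction of \cite[Section~4.3]{SP07}. The agreement of $\tr(P)$ with the
two-valued stable models, which \cite{SP07} imports from \cite{PDB03}, is
proved here as well.

Son, Pontelli, and Tu \cite{SPT07} extend conditional satisfaction to
abstract constraint atoms, defining it by truth in all interpretations
between $I$ and $M$. Vanbesien, Bruynooghe, and Denecker \cite{VBD22} observe
that this definition coincides with their formulation of the ultimate
approximation. That observation corresponds to the second equality of
Theorem~\ref{all}, for which we claim no improvement. It does not involve the
unfolded program, and so does not give Theorem~\ref{main}.

Shen, You, and Yuan \cite{SYY09} obtain the same semantics from a generalized
Gelfond--Lifschitz transformation, and give a simplified form of unfolding.
Their approach also covers disjunctive heads. It first represents each
constraint atom by its maximal intervals of satisfying sets, and then adds
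auxiliary atoms to the program. Their Theorem~4.6 is a counterpart of the
right-to-left half of Lemma~\ref{greatest}. Our proof needs neither the
representation nor the auxiliary atoms.

Comparing semantics through their operators is a standard technique in
approximation theory \cite{PDB07,VBD22}. To our recollection it is also how
\cite{PDB03} justifies $\tr$, at the level of three-valued operators. What we
have done is apply it directly to $K^P_M$ and $\unf(P,M)$, where equality
holds on all interpretations and no three-valued notions are needed.

\subsection{What the Proof Depends On}

Call a family of pairs of disjoint subsets of $\HH(c)$ \emph{closed under
extension} if, along with $S$, it contains each such pair $S'$ with
$S.p\subseteq S'.p$ and $S.n\subseteq S'.n$. Section~\ref{proof} uses no
other property of $\SOLN(c)$. This property cannot be weakened.

\begin{proposition}
In the definitions of $\SM(c,M)$ and of conditional satisfaction, replace
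$\SOLN(c)$ by a family $\mathcal F$ of pairs of disjoint subsets of $\HH(c)$
that is not closed under extension. Then there are a program $P$, using one
atom outside $\HH(c)$, and an answer set $M$ of $\unf(P,M)$ that is not the
least fixpoint of $K^P_M$.
\end{proposition}

\begin{proof}
Let $S'\notin\mathcal F$ extend $S\in\mathcal F$, let $q\notin\HH(c)$, and
put $M=(\HH(c)\setminus S'.n)\cup\{q\}$. Let $P$ consist of the facts
$a\leftarrow$ for $a\in S'.p$ and the rules $a\leftarrow c$ for $a\in M$.
Since $M$ matches $S$, the unfolding contains these facts and the rule
$a\leftarrow S.p$ for each $a\in M$. As $S.p\subseteq S'.p$ and all heads lie
in $M$, its least model is $M$. But $\pi_c(S'.p,M)=S'\notin\mathcal F$, so
only the facts fire at $(S'.p,M)$. Hence $S'.p$ is a fixpoint of $K^P_M$, and
it does not contain $q$.
\end{proof}

\begin{remark}
Section~\ref{proof} does not use finiteness. Theorem~\ref{main} therefore
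remains true for infinite $\BB$ and $\HH(c)$, provided unfolded rules may
have infinite bodies. Continuity can fail in that setting, so comparing
finite iterates would not suffice. For instance, take the rules
$p(0)\leftarrow$, $\ p(n+1)\leftarrow p(n)$ for $n\ge 0$, and
$q\leftarrow c$, where $c$ says that infinitely many $p(n)$ are true. The set
$M$ of all these atoms is the least fixpoint of $K^P_M$, but no finite
iterate starting from $\emptyset$ contains $q$.
\end{remark}

\section{Conclusions}

For normal programs with aggregates in rule bodies, the fixpoint semantics
and the unfolding semantics agree because they take the least fixpoint of the
same operator. This identity follows in a few lines from the closure of
solutions under extension. Restricted to the subsets of the candidate answer
set, the same operator also defines the answer sets of $\tr(P)$ and the
two-valued stable models for ultimate approximating aggregates. The
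complexity analysis in \cite{SP07} is a separate matter and has not been
revisited here.

\begin{thebibliography}{99}

\bibitem{FLP04}
{\sc Faber, W., Leone, N., and Pfeifer, G.} 2004.
Recursive aggregates in disjunctive logic programs: Semantics and complexity.
In {\em JELIA}. Springer, 200--212.

\bibitem{GL88}
{\sc Gelfond, M. and Lifschitz, V.} 1988.
The stable model semantics for logic programming.
In {\em International Conference and Symposium on Logic Programming}.
MIT Press, 1070--1080.

\bibitem{PDB03}
{\sc Pelov, N., Denecker, M., and Bruynooghe, M.} 2003.
Translation of aggregate programs to normal logic programs.
In {\em Answer Set Programming: Advances in Theory and Implementation}.
CEUR Workshop Proceedings, 29--42.

\bibitem{PDB04}
{\sc Pelov, N., Denecker, M., and Bruynooghe, M.} 2004.
Partial stable models for logic programs with aggregates.
In {\em LPNMR}. Springer, 207--219.

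\bibitem{PDB07}
{\sc Pelov, N., Denecker, M., and Bruynooghe, M.} 2007.
Well-founded and stable semantics of logic programs with aggregates.
{\em Theory and Practice of Logic Programming 7}. arXiv:cs/0509024.

\bibitem{SYY09}
{\sc Shen, Y.-D., You, J.-H., and Yuan, L.-Y.} 2009.
Characterizations of stable model semantics for logic programs with arbitrary
constraint atoms.
{\em Theory and Practice of Logic Programming 9}. arXiv:0904.4727.

\bibitem{SP07}
{\sc Son, T.~C. and Pontelli, E.} 2007.
A constructive semantic characterization of aggregates in answer set
programming.
{\em Theory and Practice of Logic Programming 7}. arXiv:cs/0601051 (2006).

\bibitem{SPE06}
{\sc Son, T.~C., Pontelli, E., and Elkabani, I.} 2006.
An unfolding-based semantics for logic programming with aggregates.
arXiv:cs/0605038.

\bibitem{SPT07}
{\sc Son, T.~C., Pontelli, E., and Tu, P.~H.} 2007.
Answer sets for logic programs with arbitrary abstract constraint atoms.
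{\em Journal of Artificial Intelligence Research 29}. arXiv:1110.2205.

\bibitem{Tarski55}
{\sc Tarski, A.} 1955.
A lattice-theoretical fixpoint theorem and its applications.
{\em Pacific Journal of Mathematics 5}, 285--309.

\bibitem{VBD22}
{\sc Vanbesien, L., Bruynooghe, M., and Denecker, M.} 2022.
Analyzing semantics of aggregate answer set programming using approximation
fixpoint theory.
{\em Theory and Practice of Logic Programming 22}. arXiv:2104.14789.

\end{thebibliography}

\end{document}
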